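# Band 2-Stage Least Squares: Near-Minimax Spatial Filtering with Endogenous Variables and a Misspecified Weights Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Eigenvector Spatial Filtering for instrumental variables models when the researcher's spatial weights matrix is wrong. The data are fixed combinations, with bounded mean square, of $s$ eigenvectors of an unknown symmetric matrix, plus i.i.d. sub-Gaussian innovations. The working matrix errs by $\delta$ on these eigenvectors. If a fixed share of its spectrum is free of clusters, the minimax error for the structural coefficient is, up to logarithms,
$$\min\{1,\ n^{-1/2}+s/n+s\sqrt{\delta/n}+(s\delta)^2\}.$$
No eigengap is needed. The rate is attained by a procedure, Band-2SLS, that knows neither $s$ nor $\delta$. Its conventional standard errors are valid when the last three terms are below $n^{-1/2}$ by a logarithmic margin and the structural error is independent of the instruments. Procedures that ignore the order of the eigenvectors, including the Lasso with a preset penalty, have worst-case error at least $\min(1,s\delta)^{2/3}$, up to logarithms. In an example, one missing link drives the coverage of Lasso double selection to zero. For boundedly many delocalised eigenvectors on a queen torus, Band-2SLS tolerates about $\sqrt n$ wrong links, which is optimal up to logarithms.

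## 1 Introduction

An instrument identifies a causal effect only if it is unrelated to the omitted determinants of the outcome. In regional data the two often share geographic patterns. Eigenvector Spatial Filtering (ESF; Griffith, 2003) represents those patterns by a few eigenvectors of a spatial weights matrix (SWM) and includes them as controls. Barde, Cherodian and Tchuente (2024), henceforth BCT, extend this approach to endogenous regressors. Their Mi-2SL procedure selects eigenvectors by Lasso in both stages and then applies two-stage least squares (2SLS). Their theory uses the true SWM, and they close by asking how performance deteriorates as the working SWM departs from it. This paper determines, up to logarithms, how much deterioration is unavoidable, and gives a procedure that suffers no more.

The question arises in almost every application, because the SWM is chosen rather than observed. Standard perturbation bounds do not answer it. The eigenvalues of a bounded $n\times n$ matrix are on average $O(1/n)$ apart, so a very small error can spread one true eigenvector over many working eigenvectors. Sparsity is then lost, and there is no correct support to select.

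Let $s$ be the number of relevant true eigenvectors and $\delta$ the root mean square error of the working SWM on them. We treat the spatial components as fixed and the innovations as i.i.d. and sub-Gaussian, and allow the true SWM to be any symmetric matrix. Under a checkable condition on the working eigenvalues, misspecification adds $s\sqrt{\delta/n}+(s\delta)^2$ to the minimax error, up to logarithms. To attain this rate, our procedure controls for whole bands of eigenvectors adjacent to those that look relevant, even when they are individually insignificant. Some use of adjacency is necessary: estimators that treat the eigenvectors as an unordered list incur $(s\delta)^{2/3}$. For bounded $s$, root-$n$ inference is therefore possible up to $\delta\approx n^{-1/4}$, but for these estimators at most up to $\delta\approx n^{-3/4}$.

The closest earlier work is Le and Li (2022). They place a network effect in the span of a known number of leading eigenvectors, and require the associated projection of the covariates to be recovered with error $o(n^{-1/2})$. Low-rank network structure is also used by Hayes and Levin (2026) and in the analysis of principal component balancing in arXiv:2612.17582. LeSage and Pace (2014) and Li, de Paula and Wang (2026) consider wrong weights in parametric spillover models. Here the relevant eigenvectors may lie anywhere in the spectrum and need not be recoverable.

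Other related work takes the basis as known. This includes Lasso selection for ESF (Seya et al., 2015), spectral treatments of spatial confounding (Guan et al., 2023; Huang, 2026), and noise estimation from spectral bands of a graph (de Loynes, Navarro and Olivier, 2019). At $\delta=0$ our rate is the one familiar from Belloni, Chernozhukov and Hansen (2014) and Comminges et al. (2021). That a mismatched basis destroys sparsity is known in signal processing (Chi et al., 2011). To our knowledge, the optimal cost for a regression coefficient has not been determined before.

Our upper bound rests on the fact that the projection onto the true eigenvectors nearly commutes with the working SWM. This allows contamination that cannot be detected to be bounded by contamination that can. The use of blocks follows wavelet block thresholding (Cai, 1999). The lower bounds combine the construction behind the Weyl–von Neumann theorem (Kato, 1966, Chapter X) with moment matching, as in Wang et al. (2008) and Carpentier et al. (2021).

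Section 2 sets out the model and the procedure, and Section 3 gives the upper and lower bounds. Section 4 applies them to misrecorded links and Section 5 concludes. All proofs are in the appendix.

## 2 Structural model and estimation procedure

### 2.1 Underlying structural model

We observe an $n\times1$ outcome $y$, an $n\times k_x$ matrix of regressors $X$ and an $n\times k_z$ matrix of instruments $Z$, with $k_z\ge k_x$ fixed. Exogenous regressors appear in both $X$ and $Z$. The model is
$$y=X\beta+f+\varepsilon,\qquad X=F_X+U_X,\qquad Z=F_Z+U_Z, \tag{1}$$
where $f,F_X,F_Z$ are unknown spatial components and $\varepsilon,U_X,U_Z$ are innovations. The regressors are endogenous because $U_X$ may be correlated with $\varepsilon$. Unfiltered 2SLS fails because $F_Z$ need not be orthogonal to $f$. In reduced form,
$$D:=[y,X,Z]=F+U,\qquad F=[F_X\beta+f,\ F_X,\ F_Z].$$

As in Assumption 2 of BCT, the spatial components are approximately linear combinations, with constant coefficients, of a few eigenvectors of the true SWM $W_0$. We take this representation as the model, and do not claim that it follows from a spatial autoregression.

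The researcher has only a working matrix $W$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $E=[e_1,\dots,e_n]$. The data in this basis are
$$d_i=D'e_i=\theta_i+\xi_i,\qquad \theta_i=F'e_i,\quad \xi_i=U'e_i .$$
For a moment matrix $\Sigma$ partitioned like $D$, let
$$\Psi(\Sigma)=(\Sigma_{XZ}\Sigma_{ZZ}^{-1}\Sigma_{ZX})^{-1}\Sigma_{XZ}\Sigma_{ZZ}^{-1}\Sigma_{Zy}.$$
By the Frisch–Waugh–Lovell theorem, 2SLS with controls $\{e_i:i\notin\mathcal I\}$ equals $\Psi(\hat\Sigma_{\mathcal I})$, where $\hat\Sigma_{\mathcal I}=|\mathcal I|^{-1}\sum_{i\in\mathcal I}d_id_i'$. The problem is to choose $\mathcal I$.

### 2.2 Band 2-Stage Least Squares

The procedure works within a set $J$ of $n_J$ consecutive indices, chosen from $W$ alone. One can take $J=\{1,\dots,n\}$, or use a smaller range to avoid clusters of eigenvalues.

Put $\ell=(\log n)^2$ and $K(j)=(1+j^2)^{-1}$. Given a block length $m$, let $N=\lfloor n_J/m\rfloor$ and $\tau=\ell\sqrt m$. Cut the first $mN$ indices of $J$ into consecutive blocks $b=1,\dots,N$. For $u\in\mathbb R^N$ define
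$$\mathcal V(u)_b=\sum_{c=1}^N K(b-c)\,(u_c)_+^2+n\{K(b)+K(N+1-b)\}. \tag{2}$$
The last term guards against contamination from outside the blocks.

**Algorithm 1 (Band-2SLS).**

1. Decompose $W$ and compute $d_1,\dots,d_n$.
2. For each $m\in\{1,2,4,\dots\}$ with $m\le n_J$, compute $S_b=\sum_{i\in b}\|d_i\|^2$ and $r_b=(S_b-\min_cS_c)^{1/2}$.
3. For each such $m$ and each $t\ge\tau$, set
$$G=\{b:\mathcal V(r-\sqrt\tau)_b\le t\},\qquad G^+=\{b:\mathcal V(r-3\sqrt\tau)_b\le t\}.$$
Let $\mathcal I$ be the union of the blocks in $G$, and put
$$\mathrm{pen}=\sqrt{\ell(n_J-|\mathcal I|)}+t\,|G^+\setminus G|.$$
4. Among pairs $(m,t)$ with $|\mathcal I|\ge n_J/2$, minimise $\operatorname{tr}\hat\Sigma_{\mathcal I}+\mathrm{pen}/|\mathcal I|$. Call the resulting set $\hat{\mathcal I}$.
5. Return $\hat\Sigma=\hat\Sigma_{\hat{\mathcal I}}$ and the 2SLS estimate $\hat\beta=\Psi(\hat\Sigma)$.

A block with a large value $r_b$ turns about $r_b/\sqrt t$ blocks on each side of it into controls. The set $G^+\setminus G$ contains the blocks whose status could have been decided by noise, and the penalty charges for them.

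Only $t=\tau$ and the values at which $G$ or $G^+$ changes need to be examined. The algorithm therefore takes $O(n^2)$ operations after the eigendecomposition.

## 3 Theoretical results

### 3.1 Assumptions

Fix $L\ge10$ and suppose throughout that $n_J\ge n/L$. The constants $c,C,n_0$ depend only on $L,k_x,k_z$, and all statements are for $n\ge n_0$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1 (Data generating process).**

1. $W$, $W_0$ and $F$ are non-random, $W$ and $W_0$ are symmetric, and $\|F\|_F^2\le Ln$.
2. The rows of $U$ are i.i.d. with mean zero and covariance $\Sigma$. Their entries have sub-Gaussian norm at most $L$.
3. $\mathbb E[U_{Z,i}\varepsilon_i]=0$, and the smallest singular values of $\Sigma_{ZZ}$ and $\Sigma_{ZX}$ are at least $1/L$.

Part 3 says that the non-spatial variation in the instruments is valid and relevant. It gives $\beta=\Psi(\Sigma)$ and $\|\beta\|\le C$.

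**Assumption 2 (Sparsity under the true SWM).** There is a matrix $E_0$ of at most $s$ orthonormal eigenvectors of $W_0$, with $1\le s\le n$ and $P=E_0E_0'$, such that
$$\|(W-W_0)E_0\|_F^2\le s\delta^2,\qquad \|(I-P)F\|_F^2\le n\varrho .$$

The first inequality holds if $\|W-W_0\|\le\delta$, but is much weaker. For instance, a few grossly wrong links give a large operator norm and, for delocalised eigenvectors, a small $\delta$. The number $\varrho$ allows for approximation error. We impose no lower bound on the non-zero coefficients.

**Assumption 3 (Spread of the working spectrum).** Every closed interval of length $\delta$ contains at most $L(1+n\delta)$ of the eigenvalues $\lambda_i$, $i\in J$.

For each $\delta$, this can be checked from $W$. Section 4 verifies it in two designs. It is needed only to express the upper bound in terms of $\delta$.

### 3.2 Leakage between eigenvectors

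Write $J=\{j_0+1,\dots,j_0+n_J\}$, and let $\bar\imath=\min\{\max(i-j_0,1),n_J\}$ be the rank of $i$ clipped to $J$. With $p_{ij}=e_i'Pe_j$, define
$$\omega^2=1+\frac1s\sum_{i,j}(\bar\imath-\bar\jmath)^2p_{ij}^2 .$$
Thus $\omega\in[1,n_J]$ measures the number of working eigenvectors over which a true eigenvector is spread.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) Under Assumption 3, $\omega\le3L(1+n\delta)$.*

*(b) Let $m$ be the largest power of two not exceeding $\omega$. Put $a_b=\sum_{i\in b}\|\theta_i\|^2$ for $1\le b\le N$, $a_0=a_{N+1}=n$, and $V_b=\sum_{c=0}^{N+1}K(b-c)a_c$. For every $T>0$,*
$$\sum_{b=0}^{N+1}\frac{a_b}{T+V_b}\le 34Ls+2+\frac{2n\varrho}{T}. \tag{3}$$

**Proof:** See Appendix A.1.

Inequality (3) replaces sparsity. Every $a_b$ may be positive, but the blocks with $V_b\le T$ hold only $O(sT+n\varrho)$ of the spatial component in total.

### 3.3 Estimation error

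Our benchmark is $\Sigma^*=n_J^{-1}\sum_{i\in J}\xi_i\xi_i'$, which could be computed only if $F$ were known. When $J$ is the whole spectrum, $\Sigma^*=U'U/n$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-1/n$,*
$$\|\hat\Sigma-\Sigma^*\|\le CB_n,\qquad B_n=\frac{\ell s\sqrt\omega}{n}+\ell^3\Big(\frac{s\omega}{n}\Big)^2+\varrho+\frac{1}{\ell^{1/4}\sqrt n}.$$
*Hence $\hat\beta-\beta=O_p(n^{-1/2}+B_n)$ whenever $B_n\to0$. If Assumption 3 also holds, then*
$$B_n\le C\ell^3\Big\{\frac sn+s\sqrt{\frac\delta n}+(s\delta)^2\Big\}+\varrho+\frac1{\ell^{1/4}\sqrt n}. \tag{4}$$

**Proof:** See Appendix A.2.

The bound includes the effect of selecting the controls on the estimation sample. The proof does not require the $\xi_i$ to be independent, which in general they are not.

### 3.4 Asymptotic distribution

Let $\hat\sigma^2=|\hat{\mathcal I}|^{-1}\sum_{i\in\hat{\mathcal I}}\{e_i'(y-X\hat\beta)\}^2$. The conventional 2SLS covariance estimate is
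$$\hat\Omega=\hat\sigma^2(\hat\Sigma_{XZ}\hat\Sigma_{ZZ}^{-1}\hat\Sigma_{ZX})^{-1}/|\hat{\mathcal I}|.$$

**Theorem 2.** *Along any sequence of models satisfying Assumptions 1 and 2 with $B_n=o(n^{-1/2})$,*
$$\hat\beta=\Psi(\Sigma^*)+o_p(n^{-1/2}).$$
*If in addition $\varepsilon_i$ is independent of $U_{Z,i}$ and has variance at least $1/L$, then $\hat\Omega^{-1/2}(\hat\beta-\beta)\to_d N(0,I)$.*

**Proof:** See Appendix A.2.

If the condition holds with $J$ equal to the whole spectrum, Band-2SLS is first-order equivalent to 2SLS on data from which the true spatial components have been subtracted. A smaller range multiplies the asymptotic variance by $n/n_J$.

### 3.5 Lower bounds

Take $k_x=k_z=1$ and fix $W$. Let $\mathcal P(s,\delta)$ contain all models satisfying Assumptions 1 and 2 with $\varrho=0$, for some symmetric $W_0$. The minimax error is
$$R(s,\delta)=\inf\Big\{r:\ \sup_{\mathcal P(s,\delta)}\mathbb P(|\tilde\beta-\beta|>r)\le\tfrac1{10}\text{ for some estimator }\tilde\beta\Big\}.$$

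**Theorem 3.** *Let $\|W\|\le1$, $s\le n/(4\log n)$ and $g=s\sqrt{1+n\delta}/n$. Then*
$$R(s,\delta)\ge c\min\Big\{1,\ \frac1{\sqrt n}+\frac{g}{\log^2(e+ng^2)}+(s\delta)^2\Big\}. \tag{5}$$
*This holds even if the innovations are Gaussian, $\|W-W_0\|\le\delta$ and $\operatorname{rank}(W-W_0)\le2s$. If Assumption 3 also holds, then*
$$\frac{c\,\rho_n}{\log^2n}\le R(s,\delta)\le C\rho_n\log^6n,\qquad \rho_n=\min\Big\{1,\ \frac1{\sqrt n}+\frac sn+s\sqrt{\frac\delta n}+(s\delta)^2\Big\}. \tag{6}$$

**Proof:** See Appendix A.3.

The two terms involving $\delta$ have different sources. A weak true eigenvector can spread over $n\delta$ working eigenvectors and hide a sum of squares of order $\sqrt{n\delta}$ in their noise, which gives $s\sqrt{\delta/n}$. Strong eigenvectors can have tails that cover the whole spectrum and mimic the innovations, which gives $(s\delta)^2$.

By (5), root-$n$ estimation requires
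$$s=O(\sqrt n),\qquad s^2\delta=O(1),\qquad s\delta=O(n^{-1/4}).$$
By (6), these conditions are sufficient up to logarithms under Assumption 3.

Consistency requires $s\delta\to0$. At $\delta=1/s$, the alternatives satisfy $\|W-W_0\|_F^2\le2/s$. If $\|W\|_F^2\asymp n$, as for a bounded-degree contiguity matrix, the uncentred correlation between the entries of $W$ and $W_0$ is then $1-O(1/(ns))$. High correlation with the true SWM therefore does not ensure that $\beta$ can be estimated. These alternatives may have negative or diagonal entries. Section 4 gives a lower bound that uses only conventional weights matrices.

Call an estimator *order-free* if it is a symmetric function of $d_1,\dots,d_n$. Sums of squares and $\ell_1$ penalties do not change when the eigenvectors are relabelled. The class therefore contains Lasso and post-Lasso filtering, double selection, and the steps of Mi-2SL, when their penalties are preset or chosen by AIC or BIC. Penalties calibrated by Moran's $I$ use the eigenvalues, and are not covered.

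**Theorem 4.** *Let $\|W\|\le1$ and $s\le n/(4\log n)$. The minimax error over $\mathcal P(s,\delta)$ among order-free estimators is at least*
$$c\,\min(1,s\delta)^{2/3}/\log^3n .$$

**Proof:** See Appendix A.3.

For example, let $s=1$ and $\delta=n^{-1/2}$, and let Assumption 3 hold. Band-2SLS is root-$n$ consistent, while every order-free estimator has worst-case error at least $cn^{-1/3}/\log^3n$.

## 4 Application to misrecorded links

Say that $k$ links are wrong if $W$ and $W_0$ differ on at most $k$ unordered pairs of units. We consider two designs.

On the *line*, $w_{ij}=1/2$ when $|i-j|=1$, and the eigenvalues are $\cos\{\pi i/(n+1)\}$. The middle half of them are at least $c/n$ apart. With this $J$ and a large enough $L$, Assumption 3 holds for every $\delta$.

On the $\sqrt n\times\sqrt n$ *queen torus*, each unit gives weight $1/8$ to its eight neighbours. The eigenvalues are the values of
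$$\{(1+2\cos x_1)(1+2\cos x_2)-1\}/8$$
on a grid of mesh $2\pi/\sqrt n$. The critical values of this function are $1,0,-1/8,-1/2$. Let $J$ index the eigenvalues in $[1/4,3/4]$. Comparing grid counts with areas shows that $n_J\ge cn$, and that an interval of length $\delta$ contains at most $Cn(\delta+n^{-1/2})$ of them. For large enough $L$, Assumption 3 thus holds for all $\delta\ge n^{-1/2}$.

**Theorem 5.** *Let $1\le k\le n$.*

*(a) Let Assumption 1 hold and let $F=PF$, where $P$ projects on at most $s$ eigenvectors of $W_0$ and $\max_iP_{ii}\le Ls/n$. Suppose that $k$ links are wrong, $\|W-W_0\|\le L$, and Assumption 3 holds at $\delta=n^{-1/2}$. Then*
$$B_n\le C\big(\ell^3s^2k/n+\ell^{-1/4}n^{-1/2}\big).$$
*In particular, Theorem 2 applies when $s^2k=o(\sqrt n/\log^6n)$.*

*(b) On the queen torus with $s=k_x=k_z=1$, the minimax error over the models in (a) is at least $c\{n^{-1/2}+k/(n\log^3n)\}$. This holds even if $W_0$ must be non-negative with the same zero pattern as $W$.*

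**Proof:** See Appendix A.4.

For bounded $s$, the minimax error on the torus is therefore $n^{-1/2}+k/n$, up to logarithms. Lasso selection can fail already at $k=1$.

**Proposition 1.** *Let $W$ be the line and let $W_0$ add the link $\{1,n\}$ with weight $1/2$. Let $f_j=\cos\{2\pi(j-\frac12)/n\}$, which is an eigenvector of $W_0$. Suppose*
$$y=f+\varepsilon,\qquad x=f+u,\qquad z=f+\zeta,$$
*where the $(\varepsilon_j,u_j,\zeta_j)$ are i.i.d. centred Gaussian with unit variances, $\mathbb E\zeta_j\varepsilon_j=0$ and $\mathbb E\zeta_ju_j=\mathbb E\varepsilon_ju_j=1/2$. Thus $\beta=0$.*

*Regress each of $y,x,z$ on $E$ by Lasso with threshold $\kappa\sqrt{\log n}$, for a fixed $\kappa>\sqrt2$. Let $\tilde\beta$ be 2SLS with all selected eigenvectors as controls. Then $\sqrt n\,\tilde\beta\to_p\infty$, and the coverage of its conventional confidence interval tends to zero. Band-2SLS with $J=\{1,\dots,n\}$ satisfies both conclusions of Theorem 2.*

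**Proof:** See Appendix A.4.

## 5 Conclusion

In the sparse eigenvector model with an unclustered working spectrum, an error of size $\delta$ in the SWM costs $s\sqrt{\delta/n}+(s\delta)^2$, up to logarithms. Band-2SLS attains this rate while leaving the final 2SLS step unchanged. A researcher who doubts the SWM should therefore control for the spectral neighbours of the selected eigenvectors, using wider bands around stronger ones.

Several questions remain. The logarithmic factors have not been optimised, and we have not studied finite-sample tuning. Our rate for wrong links is shown to be optimal only for bounded $s$. Heteroskedastic innovations would require a different baseline in step 2 of the algorithm.

## Appendix A. Additional lemmas and proofs

### A.1 Deterministic bounds

**Proof of Lemma 1.** (a) We have $\sum_{i,j}p_{ij}^2=\operatorname{rank}P\le s$. Put $\Delta=W-W_0$. Since $P$ commutes with $W_0$,
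$$WP-PW=(I-P)\Delta P-P\Delta(I-P).$$
The two terms are orthogonal in the Frobenius inner product, so
$$\sum_{i,j}(\lambda_i-\lambda_j)^2p_{ij}^2=\|WP-PW\|_F^2\le2s\delta^2 .$$

Let $m_\delta=L(1+n\delta)$. If $\delta>0$, covering the interval between $\lambda_i$ and $\lambda_j$ by intervals of length $\delta$ gives $|\bar\imath-\bar\jmath|\le m_\delta(1+|\lambda_i-\lambda_j|/\delta)$. Hence $\omega^2\le1+6m_\delta^2\le9m_\delta^2$. If $\delta=0$, then $p_{ij}\ne0$ forces $\lambda_i=\lambda_j$, so $|\bar\imath-\bar\jmath|\le m_\delta$ and the same bound holds.

(b) Let $b(i)$ be the block of $i$, with $b(i)=0$ before the first block and $b(i)=N+1$ after the last. Then $|b(i)-\bar\imath/m|\le1$. Writing $K_{ij}=K(b(i)-b(j))$ and using $\omega\le2m$,
$$\sum_{i,j}\frac{p_{ij}^2}{K_{ij}}\le\sum_{i,j}p_{ij}^2\Big\{9+\frac{2(\bar\imath-\bar\jmath)^2}{m^2}\Big\}\le17s .$$

Now $\theta_i=\sum_jp_{ij}\theta_j+\pi_i$, where $\pi_i=F'(I-P)e_i$ and $\sum_i\|\pi_i\|^2\le n\varrho$. Since $\sum_j\|\theta_j\|^2\le Ln$, we also have $\sum_jK_{ij}\|\theta_j\|^2\le LV_{b(i)}$. The Cauchy–Schwarz inequality gives
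$$\|\theta_i\|^2\le2LV_{b(i)}\sum_j\frac{p_{ij}^2}{K_{ij}}+2\|\pi_i\|^2 .$$
Divide by $T+V_{b(i)}$ and sum over the indices in blocks $1,\dots,N$. The terms $b=0$ and $b=N+1$ of (3) are each at most one. ∎

**Lemma 2.** *Let $a_0,\dots,a_{N+1}\ge0$, $V_b=\sum_cK(b-c)a_c$, $T>0$ and $Q=\sum_ca_c/(T+V_c)$. For $\kappa\ge1$, let $H=\{b:V_b\le\kappa T\}$. Then:*

*(a) $\sum_{b\in H}a_b\le(1+\kappa)QT$;*

*(b) $\#\{b:V_b>T\}\le C\{Q+(Q\sum_ca_c/T)^{1/2}\}$;*

*(c) $\sum_c\min(a_c,\sqrt{Ta_c})\sum_{b\in H}K(b-c)\le C\kappa QT$.*

**Proof.** Put $q_c=a_c/(T+V_c)$ and note that $\sum_{j\in\mathbb Z}K(j)<4$. Part (a) is immediate.

For (b), the count is at most
$$\sum_b\min(1,V_b/T)\le\sum_c\sum_b\min\{1,K(b-c)a_c/T\}\le C\sum_c\min\big(a_c/T,\sqrt{a_c/T}\big).$$
A term with $V_c\le T$ is at most $2q_c$. A term with $V_c>T$ is at most $\sqrt{2q_cV_c/T}$. Apply Cauchy–Schwarz and $\sum_cV_c\le4\sum_ca_c$.

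For (c), assume $H\ne\emptyset$ and let $\mathcal D=\{c:V_c>18\kappa T\}$. Indices outside $\mathcal D$ contribute at most $4(1+18\kappa)QT$. For $c\notin H$, let $h_c\ge1$ be its distance from $H$, attained at $b_c\in H$. Then $\sum_{b\in H}K(b-c)\le4/h_c$. Also $K(c-c')\le2(1+h_c^2)K(b_c-c')$ for every $c'$, so
$$T+V_c\le5\kappa Th_c^2\qquad(c\notin H). \tag{7}$$

Take $c\in\mathcal D$. If $|c'-c|\ge h_c/2$, then $K(c-c')\le9K(b_c-c')$. Such $c'$ contribute at most $9\kappa T<V_c/2$ to $V_c$. The remaining $c'$ lie outside $H$ and satisfy $h_{c'}\le3h_c/2$. Therefore, by (7),
$$\sum_{c\in\mathcal D}\frac{V_c}{h_c^2}\le\frac92\sum_{c'\notin H}\frac{a_{c'}}{h_{c'}^2}\sum_cK(c-c')\le90\kappa QT .$$
On $\mathcal D$ we have $a_c\le2q_cV_c$. The contribution of $\mathcal D$ to (c) is thus at most
$$4\sqrt{2T}\sum_{c\in\mathcal D}\sqrt{q_c}\,\frac{\sqrt{V_c}}{h_c}\le4\sqrt{2T}\,\sqrt{Q\cdot90\kappa QT}\le C\kappa QT.\qquad∎$$

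### A.2 Upper bounds

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $x$ has independent centred coordinates with sub-Gaussian norm at most $\kappa$, then for every fixed matrix $M$,
$$\mathbb P(|x'Mx-\mathbb Ex'Mx|>t)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\kappa^4\|M\|_F^2},\frac t{\kappa^2\|M\|}\Big)\Big\}.$$

**Proof of Theorem 1.** For a set $A$ of indices, put
$$a(A)=\sum_{i\in A}\|\theta_i\|^2,\qquad\Xi_A=\sum_{i\in A}(\xi_i\xi_i'-\Sigma),\qquad\Gamma_A=\sum_{i\in A}\theta_i\xi_i'.$$
For each $m$, let $a_b=a(b)$, $a_*=\min_{1\le b\le N}a_b$ and $\alpha_b=(a_b-a_*)^{1/2}$. Since $a_*\le Ln/N\le2L^2m\le\ell m$,
$$\sqrt{\ell a_b}\le\sqrt\tau\,\alpha_b+\tau. \tag{8}$$
Define the non-random set $G^\circ=\{b:\mathcal V(\alpha-2\sqrt\tau)_b\le t\}$, and let $\mathcal I^\circ$ be the union of its blocks. For each $m$, it takes at most $N+1$ values as $t$ varies.

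*Step 1: concentration.* Consider $J$, all blocks, and all sets $\mathcal I^\circ$ and $J\setminus\mathcal I^\circ$. These are $O(n)$ non-random sets. For each such $A$, let $P_A=\sum_{i\in A}e_ie_i'$. Then $\Xi_A=U'P_AU-|A|\Sigma$ and $\Gamma_A=F'P_AU$.

Apply Hanson–Wright to sums and differences of columns of $U$, and the sub-Gaussian tail bound to the entries of $\Gamma_A$. With probability at least $1-1/n$, simultaneously for all these sets,
$$\|\Xi_A\|\le\eta\big(\sqrt{\ell|A|}+\ell\big),\qquad\|\Gamma_A\|\le\eta\sqrt{\ell\,a(A)},\qquad\eta=C/\sqrt{\log n}. \tag{9}$$
Steps 2–4 take place on this event.

*Step 2: comparison with non-random sets.* By (8) and (9),
$$S_b=m\operatorname{tr}\Sigma+a_*+\alpha_b^2+\nu_b,\qquad|\nu_b|\le C\eta(\tau+\sqrt\tau\alpha_b).$$
As $\min_b\alpha_b=0$, we get $|\min_b(\alpha_b^2+\nu_b)|\le C\eta\tau$. Hence $|r_b^2-\alpha_b^2|\le(\tau+\sqrt\tau\alpha_b)/2$ for large $n$. On the other hand,
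$$|r_b^2-\alpha_b^2|\ge|r_b-\alpha_b|\max(|r_b-\alpha_b|,\alpha_b).$$
Together with the monotonicity of $\mathcal V$, this gives
$$|r_b-\alpha_b|\le\sqrt\tau,\qquad G\subset G^\circ\subset G^+ . \tag{10}$$

*Step 3: an oracle inequality.* Fix a candidate $(m,t)$ and put $\Lambda=a(\mathcal I)+\mathrm{pen}$. We have
$$\sum_{i\in\mathcal I}\xi_i\xi_i'-|\mathcal I|\Sigma^*=\frac{n_J-|\mathcal I|}{n_J}\Xi_J-\Xi_{J\setminus\mathcal I^\circ}-\sum_{b\in G^\circ\setminus G}\Xi_b .$$
By (9), (10) and $t\ge\tau$, its norm is at most $C\eta(\mathrm{pen}+\ell)$.

For $b\in G^\circ$ we have $\alpha_b\le3\sqrt t$, so $\sqrt{\ell a_b}\le4t$ by (8). Moreover,
$$\Gamma_{\mathcal I}=\Gamma_{\mathcal I^\circ}-\sum_{b\in G^\circ\setminus G}\Gamma_b,\qquad\sqrt{a(\mathcal I^\circ)}\le\sqrt{a(\mathcal I)}+\sum_{b\in G^\circ\setminus G}\sqrt{a_b}.$$
It follows that $\|\Gamma_{\mathcal I}\|\le\eta\sqrt{\ell a(\mathcal I)}+8\eta\,\mathrm{pen}$. Combining the two bounds,
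$$\Big\||\mathcal I|(\hat\Sigma_{\mathcal I}-\Sigma^*)-\sum_{i\in\mathcal I}\theta_i\theta_i'\Big\|\le C\eta(\Lambda+\ell). \tag{11}$$

Take traces in (11). For large $n$, the criterion in step 4 of the algorithm, minus $\operatorname{tr}\Sigma^*$, lies between $(\Lambda-\ell)/(2|\mathcal I|)$ and $(3\Lambda+\ell)/(2|\mathcal I|)$. All candidates have $n_J/2\le|\mathcal I|\le n_J$. The selected one therefore satisfies
$$\hat\Lambda\le6\inf\Lambda+3\ell,\qquad\|\hat\Sigma-\Sigma^*\|\le C(\hat\Lambda+\ell)/n. \tag{12}$$
Since $\ell\le nB_n$, it remains to find a candidate with $\Lambda\le CnB_n$.

*Step 4: a good candidate.* If $s\omega>n\ell^{-3/2}$, then $B_n\ge1$. In that case $m=1$ and a large $t$ give $\mathcal I=J$ and $\Lambda\le Ln$.

Otherwise, take $m$ and $V$ as in Lemma 1(b), so that $V=\mathcal V(\sqrt a)$ on blocks $1,\dots,N$. Set
$$T=\tau+n\varrho/s+\ell^3sm^2/n .$$
Lemma 1 gives $Q\le Cs$. By Lemma 2(b), the number of indices of $J$ outside the blocks with $V_b\le T$ is at most
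$$m+Cm\big(s+\sqrt{sn/T}\big)\le Cn\ell^{-3/2}. \tag{13}$$
In particular, at least $N/2$ blocks have $V_b\le T$. Thus $a_*\le T$, and $Na_*\le CsT$ by Lemma 2(a).

Put $V^-=\mathcal V(\alpha-4\sqrt\tau)$. By (10),
$$V^-\le\mathcal V(r-3\sqrt\tau)\le\mathcal V(r-\sqrt\tau)\le V.$$
Since $a_c\le a_*+2(\alpha_c-4\sqrt\tau)_+^2+32\tau$, we also have $V\le2V^-+132T$. For every $t\in[T,2T]$, therefore,
$$\{1\le b\le N:V_b\le T\}\subset G\subset G^+\subset H:=\{b:V_b\le136T\}.$$
By (13) and Lemma 2(a), each such $(m,t)$ is a candidate, with
$$a(\mathcal I)\le CsT,\qquad\sqrt{\ell(n_J-|\mathcal I|)}\le C\ell^{-1/4}\sqrt n.$$

Finally, $a_c-(\alpha_c-4\sqrt\tau)_+^2\le a_*+8\min(a_c,\sqrt{Ta_c})$. Lemma 2(c) yields
$$\int_T^{2T}|G^+\setminus G|\,dt\le\sum_{b\in H,\ 1\le b\le N}(V_b-V_b^-)\le4Na_*+CQT\le CsT.$$
So some $t\in[T,2T]$ has $|G^+\setminus G|\le Cs$. For this $t$,
$$\Lambda\le C(sT+\ell^{-1/4}\sqrt n)\le CnB_n,$$
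which proves the first claim.

Hanson–Wright gives $\Sigma^*-\Sigma=O_p(n^{-1/2})$ uniformly over the models. By Assumption 1, $\Psi$ is $C$-Lipschitz on a ball of radius $c$ around $\Sigma$. This gives the rate for $\hat\beta$. Inequality (4) follows from Lemma 1(a). ∎

**Proof of Theorem 2.** The first claim follows from Theorem 1 and the Lipschitz property of $\Psi$. Next,
$$\sqrt{n_J}\{\Psi(\Sigma^*)-\beta\}=(\Sigma^*_{XZ}\Sigma_{ZZ}^{*-1}\Sigma^*_{ZX})^{-1}\Sigma^*_{XZ}\Sigma_{ZZ}^{*-1}\,\frac{U_Z'P_J\varepsilon}{\sqrt{n_J}}.$$
Given $U_Z$, the last factor is a sum of independent centred vectors with total covariance $\operatorname{Var}(\varepsilon_i)\Sigma^*_{ZZ}$. The entries of $P_JU_Z$ have bounded sub-Gaussian norm, so the largest is $O_p(\sqrt{\log n})$. Lyapunov's condition therefore holds in probability, and the standardised vector is asymptotically normal.

By (12), $\sqrt{\ell(n_J-|\hat{\mathcal I}|)}\le CnB_n=o(\sqrt n)$, so $|\hat{\mathcal I}|/n_J\to_p1$. Consistency of $\hat\Sigma$ and $\hat\beta$ gives consistency of $\hat\sigma^2$. Slutsky's lemma completes the proof. ∎

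### A.3 Lower bounds

We use the following Gaussian submodel. Let $w\sim N(f,\sigma^2I)$ with $\sigma^2\in[1,2]$ and $\|f\|^2\le5n$. Let $x$ and $x^\dagger$ be $N(0,I)$, with all three vectors independent, and put
$$y=w+x^\dagger,\qquad z=w+x.$$
Assumption 1 holds with $F=[f,0,f]$ and $\beta=\sigma^2$. Call $f$ *admissible* if $\|f\|^2\le5n$ and this model lies in the class under study. In this subsection $\theta=E'f\in\mathbb R^n$.

*Testing bound.* Suppose two priors on $f$ each give mass at least $3/4$ to admissible vectors. Suppose also that the laws of $w$ under (prior 0, $\sigma^2=1$) and (prior 1, $\sigma^2=1+u$) have $\chi^2$ divergence at most $1/4$. Then the minimax error is at least $u/2$.

Indeed, the total variation distance is at most $1/4$, so the two error probabilities of any test sum to at least $3/4$. Inadmissible draws account for at most $1/2$. Any estimator therefore errs by at least $u/2$ with probability at least $1/8$ on average, and so with probability above $1/10$ in some admissible model.

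**Lemma 3 (Weyl–von Neumann construction).** *Let $\theta$ be supported on at most $s$ disjoint sets $A_j$. Suppose that for some numbers $\mu_j$,*
$$\sum_{i\in A_j}(\lambda_i-\mu_j)^2\theta_i^2\le\delta^2\sum_{i\in A_j}\theta_i^2 .$$
*Then $E\theta$ is a combination of at most $s$ orthonormal eigenvectors of a symmetric $W_0$ with $\|W-W_0\|\le\delta$ and $\operatorname{rank}(W-W_0)\le2s$.*

**Proof.** Discard sets on which $\theta$ vanishes. Let $v_j$ be the unit vector along $\sum_{i\in A_j}\theta_ie_i$, and put $r_j=Wv_j-(v_j'Wv_j)v_j$. Then $r_j\perp v_j$ and $\|r_j\|\le\|(W-\mu_jI)v_j\|\le\delta$. Both vectors lie in the span of $\{e_i:i\in A_j\}$, and these spans are mutually orthogonal. The matrix
$$W_0=W-\sum_j(r_jv_j'+v_jr_j')$$
has each $v_j$ as an eigenvector, and $\|W-W_0\|=\max_j\|r_j\|$. ∎

**Lemma 4.** *Let $A$ be a set of $n_1\ge4s\log n$ indices whose eigenvalues lie in an interval of length $h$. There is a non-random $\theta^\circ$, supported on at most $s$ indices of $A$, with the following property. Let $\vartheta$ be supported on $A$ and have independent centred Gaussian coordinates with variances at most $v\le1/8$. Then, with probability at least $1-1/n$, $\theta=\theta^\circ+\vartheta$ satisfies $\|\theta\|^2\le5n$ and the hypothesis of Lemma 3 with*
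$$\delta=3(h/s)\sqrt{vn_1/n}.$$

**Proof.** Cut the interval into $s$ equal parts and let $A_j$ be the resulting non-empty subsets of $A$. Choose $i_j\in A_j$, and let $\theta^\circ$ equal
$$\gamma_j=\{(n/n_1)(|A_j|+n_1/s)\}^{1/2}$$
at $i_j$ and zero elsewhere. By Gaussian concentration, with probability at least $1-se^{-n_1/(2s)}\ge1-1/n$, for every $j$,
$$\|\vartheta_{A_j}\|\le\sqrt v\big(\sqrt{|A_j|}+\sqrt{n_1/s}\big)\le\sqrt{2vn_1/n}\,\gamma_j\le\gamma_j/2.$$
Then $\|\theta_{A_j}\|\ge\gamma_j/2$ and $\|\theta\|^2\le\frac94\sum_j\gamma_j^2\le5n$. With $\mu_j=\lambda_{i_j}$, the left side in Lemma 3 is at most $(h/s)^2\|\vartheta_{A_j}\|^2$, which gives the claim. ∎

Let $\phi_a$ be the $N(0,(1+a)I_m)$ density. Direct integration gives, for $0\le a,b<1$,
$$\int\phi_a\phi_b/\phi_0=(1-ab)^{-m/2}. \tag{14}$$

**Lemma 5 (Moment matching).** *Partition the coordinates into $N_0$ groups of size at most $m$. Let $0<\epsilon\le1/2$ and $0<v\le1/(4\sqrt m)$. Let $M\ge1$ be an integer with $4^M\ge5N_0\epsilon^2$, and put $u=v\epsilon/(8M^2)$.*

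*There are laws $\nu_0,\nu_1$ on $[0,v]$, each with mass at least $1-\epsilon$ at zero, with the following property. Under hypothesis $\iota\in\{0,1\}$, draw one variance per group independently from $\nu_\iota$. Then draw $\vartheta$ with independent centred Gaussian coordinates having these variances. The two laws of $\vartheta+N(0,(1+\iota u)I)$ have $\chi^2$ divergence at most $1/4$.*

**Proof.** Let $x_j=j^2/M^2$ for $0\le j\le M$, and let $u_0=\epsilon/(8M^2)<x_1$. Lagrange interpolation gives weights $c_j$ such that $p(u_0)=\sum_jc_jp(x_j)$ for all polynomials $p$ of degree at most $M$. Here $c_0>0$, and for $j\ge1$,
$$|c_j|\le\frac{u_0}{x_j}\prod_{1\le i\le M,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{u_0}{x_j}\,\frac{2(M!)^2}{(M-j)!(M+j)!}\le\frac\epsilon{4j^2}.$$

Consider the measure with masses $c_j^+$ at $x_j$, and the measure with mass one at $u_0$ and masses $c_j^-$ at $x_j$. They have the same total mass, which is at least one, and the same first $M$ moments. Normalise them to obtain random variables $X_0\in[0,1]$ and $X_1\in[u_0,1]$. These equal $0$ and $u_0$, respectively, with probability at least $1-\epsilon/2$. All their moments of positive order lie in $[0,\epsilon]$. Let $\nu_0$ and $\nu_1$ be the laws of $vX_0$ and $v(X_1-u_0)$.

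For a group of size $m'\le m$, the two densities are $\mathbb E\phi_{vX_0}\ge\phi_0/2$ and $\mathbb E\phi_{vX_1}$. Write $(1-x)^{-m'/2}=\sum_jg_jx^j$, where $g_j\ge0$. By (14), the divergence for this group is at most
$$2\sum_{j>M}g_jv^{2j}(\mathbb EX_0^j-\mathbb EX_1^j)^2\le2\epsilon^24^{-M-1}(1-4v^2)^{-m'/2}\le\epsilon^24^{-M}.$$
By independence, the total divergence is at most $e^{1/5}-1<1/4$. ∎

Call a group *active* if its drawn variance is positive.

**Proof of Theorem 3.** It suffices to obtain each term of (5) separately.

*The term $n^{-1/2}$.* Take $f=0$ and $u=1/(2\sqrt n)$. By (14), the divergence is $(1-u^2)^{-n/2}-1<1/4$.

*The term $(s\delta)^2$.* Use Lemma 4 with all $n$ indices, $h=2$ and $v=u=\min(1,s\delta)^2/36$. Under prior 0, let $\theta=\theta^\circ+N(0,uI)$. By Lemmas 3 and 4, this is admissible with probability at least $1-1/n$. Under prior 1, let $\theta=\theta^\circ$, which is admissible with $W_0=W$. In both cases $E'w\sim N(\theta^\circ,(1+u)I)$, so $R\ge u/2$. This also settles (5) when $s\delta>1$.

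*The term in $g$.* Let $s\delta\le1$ and $m=\max(1,\lceil n\delta\rceil)$. If $m=1$, use singleton groups. Otherwise, cut $[-1,1]$ into $\lceil1/\delta\rceil$ intervals of length at most $2\delta$, and split the indices in each into as few groups of size at most $m$ as possible. In both cases there are $N_0\le5n/m$ groups, and the eigenvalues of each lie within $\delta$ of one point.

Apply Lemma 5 with $\theta=\vartheta$,
$$\epsilon=\frac{sm}{40n},\qquad v=\frac1{4\sqrt m},\qquad M\le C\log(e+s^2m/n).$$
The expected number of active groups is at most $s/8$, and $\mathbb E\|\theta\|^2\le n/80$. By Markov's inequality and Lemma 3, each prior is admissible with probability at least $3/4$. Since $m\asymp1+n\delta$, the testing bound gives $R\ge cg/\log^2(e+ng^2)$.

This proves (5), and hence the lower bound in (6). The upper bound follows from Theorem 1 and the Lipschitz property of $\Psi$ when the right side of (4) is below a small constant. Otherwise it follows from $|\beta|\le C$. ∎

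**Proof of Theorem 4.** By monotonicity in $\delta$, assume $s\delta\le1$. Put $n_1=\lfloor n(s\delta)^{2/3}\rfloor$. If $n_1<4s\log n$, the claim follows from the bound $R\ge cs/(n\log^2n)$ in Theorem 3.

Otherwise, one of $\lfloor n/n_1\rfloor$ disjoint runs of $n_1$ consecutive indices has its eigenvalues in an interval of length $h=4n_1/n$. Call it $A$, and take $\theta^\circ$ from Lemma 4 with $v=1/144$. Then
$$3(h/s)\sqrt{vn_1/n}=(n_1/n)^{3/2}/s\le\delta .$$

On all coordinates outside the support of $\theta^\circ$, draw $\vartheta$ from Lemma 5 with $m=1$, this $v$, $\epsilon=n_1/(16n)$ and $M\le C\log n$. On the support of $\theta^\circ$, let the $\vartheta_i$ be independent $N(0,u)$ under hypothesis 0 and zero under hypothesis 1. With $\theta=\theta^\circ+\vartheta$, the two laws of $w$ have divergence at most $1/4$.

With probability at least $7/8$, at most $n_1/2\le n_1-s$ coordinates are active. On this event, permute the coordinates outside the support of $\theta^\circ$, by a rule depending only on the active set, so that all active coordinates fall in $A$. By Lemmas 3 and 4, the modified priors are admissible with probability at least $7/8-1/n\ge3/4$.

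In the Gaussian submodel the $\xi_i$ are i.i.d. The permutation therefore leaves the law of an order-free estimator unchanged under each hypothesis. The testing bound applies to that law and gives an error of at least $u/2\ge c(s\delta)^{2/3}/\log^2n$. ∎

### A.4 Misrecorded links

**Proof of Theorem 5.** (a) The non-zero columns of $W-W_0$ belong to a set $A$ of at most $2k$ units. Hence
$$\|(W-W_0)E_0\|_F^2\le L^2\sum_{i\in A}P_{ii}\le2L^3sk/n .$$
So Assumption 2 holds with $\varrho=0$ and $\delta=(2L^3k/n)^{1/2}\ge n^{-1/2}$. Covering by intervals of length $n^{-1/2}$ shows that Assumption 3 holds at this $\delta$ with $4L$ in place of $L$. Lemma 1(a) gives $\omega\le C\sqrt{nk}$. The claim follows because
$$\ell sk^{1/4}n^{-3/4}\le\ell^3s^2k/n+\ell^{-1}n^{-1/2}.$$

(b) The term $n^{-1/2}$ follows as before, with $f=\mathbf 1$ and $W_0=W$.

For the second term, let $\gamma$ be a small absolute constant. Apply Lemma 5 to the coordinates indexed by units, with
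$$m=1,\qquad v=\frac{\gamma^2}{4\log n},\qquad\epsilon=\frac k{216n},\qquad M\le C\log n.$$
Set $f=\mathbf 1+\vartheta$. With probability at least $7/8-2/n$, at most $k/27$ coordinates are active and $\|\vartheta\|_\infty\le\gamma$. On this event, $r=f-Wf=\vartheta-W\vartheta$ has at most $k/3$ non-zero entries, each of size at most $2\gamma$.

For each $i$ with $r_i\ne0$, choose a triangle $\{i,a,b\}$ in the torus. Add
$$\frac{r_i}{2f_a},\qquad\frac{r_i}{2f_b},\qquad-\frac{r_if_i}{2f_af_b}$$
to the weights of the links $\{i,a\}$, $\{i,b\}$ and $\{a,b\}$, respectively. This adds $r_i$ to the $i$th entry of $Wf$ and changes no other entry. The resulting matrix satisfies $W_0f=f$ and differs from $W$ on at most $k$ links.

Each link is altered a bounded number of times, each time by $O(\gamma)$. For small $\gamma$, all link weights therefore stay in $[1/16,3/16]$, and $P_{ii}=f_i^2/\|f\|^2\le2/n$. Thus $f$ is admissible, and the testing bound gives $u/2\ge ck/(n\log^3n)$. ∎

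**Proof of Proposition 1.** Index the eigenvectors by frequency, which reverses their order:
$$e_i(j)=\sqrt{2/(n+1)}\,\sin(j\psi_i),\qquad\psi_i=\pi i/(n+1).$$
Put $\varphi_i=e_i'f$. We have $\{\cos(2\pi/n)-\cos\psi_i\}\varphi_i=e_i'(W_0-W)f$. Thus $\varphi_i=0$ for even $i$, and for odd $i$,
$$\varphi_i=\sqrt{\frac2{n+1}}\ \frac{\cos(\pi/n)\sin\psi_i}{\cos(2\pi/n)-\cos\psi_i}.$$
It follows that $|\varphi_i|\le C\sqrt n/i$ for all $i$, and $|\varphi_i|\ge c\sqrt n/i$ for odd $i$ between $5$ and $n/2$.

Let $A=\{i:|\varphi_i|\le(\kappa-\sqrt2)\sqrt{\log n}\}$. With constants now allowed to depend on $\kappa$,
$$|A^c|=O\big(\sqrt{n/\log n}\big),\qquad\sum_{i\in A}\varphi_i^2\asymp\sqrt{n\log n}.$$

Because $E$ is orthonormal, the unselected set is $\mathcal I=\{i:\|d_i\|_\infty\le\kappa\sqrt{\log n}\}$. With probability tending to one, $\max_i\|\xi_i\|_\infty\le\sqrt{2\log n}$, and then $A\subset\mathcal I$.

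The variables $e_i'z$ and $e_i'y$ are independent $N(\varphi_i,1)$, so the negative part of their product has bounded expectation. Hence, with probability tending to one,
$$\sum_{i\in\mathcal I}(e_i'z)(e_i'y)\ge\sum_{i\in A}\varphi_i^2-O_p(\sqrt n)-O_p(|A^c|)\ge c\sqrt{n\log n}.$$
Each $i\in\mathcal I\setminus A$ has $\|d_i\|^2\le C\log n$, so $\hat\Sigma_{\mathcal I}\to_p\Sigma$ and $|\mathcal I|/n\to_p1$. Therefore $\sqrt n\,\tilde\beta\ge c\sqrt{\log n}$ with probability tending to one, while the conventional standard error is $O_p(n^{-1/2})$.

For Band-2SLS, $s=1$, $\varrho=0$ and $p_{ij}=\varphi_i\varphi_j/\|f\|^2$, with $\|f\|^2=n/2$. Thus
$$\omega^2\le1+2\sum_ii^2\varphi_i^2/\|f\|^2\le Cn .$$
Hence $B_n=o(n^{-1/2})$, and Theorem 2 applies. ∎
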